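# The Gain from Nonstationarity: Periodic Pricing in Networks of Reusable Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of first-come-first-served reusable resources with exponential usage times, where each product follows a fixed route and prices determine Poisson demand rates. Learning algorithms for such systems often target a static price and treat the transient after a price change as a loss. For a single-server queue, Ross's conjecture, proved by Rolski, supports this view. We show that it fails in networks, and we determine by how much.

We compare a price schedule that depends only on time with constant demand at the same average rates. In an acyclic network, no schedule reduces the long-run mean population of any resource by more than half. This bound is sharp even for the whole network: a periodic schedule can reduce the mean sojourn time by a factor arbitrarily close to two. If routes may revisit a resource, the factor is unbounded. The schedules use finitely many prices, all stable, and change demand by an arbitrarily small fraction of its total. The networks that attain these gains are large and heavily loaded.

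## 1 Introduction

A network of reusable resources is well understood under a fixed price, because its steady state has product form (Jackson 1957, Kelly 1979). Much less is known when prices change. Jia, Shi and Shen (2022) introduced online learning and pricing for these networks and identified the response to such changes as an open question. Their algorithms hold each price for a long batch, wait for the network to mix, and charge the waiting period to a *loss of nonstationarity*.

We ask whether this loss can be a gain once congestion matters. Can a firm that never observes its queues serve the same demand faster, simply by keeping the network out of steady state?

### 1.1 Problem Description

A firm sells several products, each of which uses a sequence of resources. Demand curves and service rates do not change over time. The firm commits to a price schedule that depends only on the clock. We compare its long-run mean number of customers with the steady-state number under constant demand at the same average rates. Both systems sell every product at the same long-run rate, so by Little's law this also compares mean sojourn times.

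### 1.2 Main Results and Contributions

All results concern first-come-first-served (FCFS) resources with exponential service rates that depend on neither the product nor the price.

**(Acyclic networks.)** The supremum of the possible gain is exactly two (Theorem 1). The upper bound on the gain holds at each resource and for all capacities. It is approached for the total population by small periodic perturbations in which every posted price is stable. At a single resource, it is approached already in a Jackson network (Corollary 1).

**(Networks with revisits.)** With four products and $L+2$ resources, the gain can be at least a constant times $L^{2/25}$ (Theorem 2).

**(Static benchmark.)** With holding costs, there are instances with linear, time-invariant demand in which the best static price has linear regret against a periodic schedule (Corollary 2). This does not contradict Jia et al. (2022), whose objective has no holding cost.

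**(Technique.)** We feed a long line of queues with two alternating rates. Its output becomes almost deterministic outside one short window per period, and we reserve capacity in that window. The line itself holds many customers. We recover this cost by showing that its output stays regular through many later layers of shared resources.

### 1.3 Literature Review

**Ross's Conjecture.** Ross (1978) conjectured that fluctuating Poisson rates increase mean delay in a single-server queue, and Rolski (1981) proved it. Chang, Chao and Pinedo (1991) obtained comparisons in the same direction for exponential tandem queues and a class of rate processes. Heyman (1982) gave a counterexample for loss systems. Ross's second conjecture concerns the speed of modulation; see Leskelä (2022) and the counterexamples of Shmalo (2026). We know of no earlier result that determines the possible reduction of delay in product-form networks. Our bound on the gain develops the convexity argument behind Hajek's (1983) theorem that regular arrivals are best for an exponential server.

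**Pricing and Learning in Queues.** Jia et al. (2022) and Chen, Liu and Hong (2020) learn static decisions. Kim and Randhawa (2018), Bergquist and Elmachtoub (2023), and Chen, Hong and Liu (2026) study prices that react to congestion. Our schedules use no such feedback.

**Long Lines and Shared Resources.** Glynn and Whitt (1991) connected queues in series to Brownian last-passage percolation. We use its random matrix description (Baryshnikov 2001, Gravner, Tracy and Widom 2001) and the estimates of Ledoux and Rider (2010). Three known phenomena motivate the construction:

- Input noise determines shock fluctuations in exclusion processes (Ferrari and Fontes 1994).
- Critically loaded queues reduce output variance (Al Hanbali et al. 2011).
- A flow is little changed by a queue that it shares with many others (Wischik 1999).

Our heavy-traffic limit is a periodic version of that of Peterson (1991).

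## 2 Problem Formulation

Resource $i$ has $c_i<\infty$ servers of exponential rate $\mu_i$ and an unlimited FCFS queue. Product $j$ has a fixed finite route that visits resource $i$ exactly $a_{ji}$ times. A customer joins the back of the queue on every visit. The network is *acyclic* if the resources can be ordered so that all routes are strictly increasing.

A price vector $\mathbf x$ induces a vector of demand rates, and we work with these rates directly. A rate vector $\alpha$ is *stable* if
$$\lambda_i(\alpha):=\sum_j a_{ji}\alpha_j<c_i\mu_i\quad\text{for all } i.$$
A *schedule* is a bounded measurable deterministic function $\alpha(t)\ge0$ whose mean $\bar\alpha=\lim_T T^{-1}\int_0^T\alpha(t)\,dt$ exists and is stable. Products arrive as independent Poisson processes with rates $\alpha_j(t)$. The system starts empty.

Let $N_i(t)$ be the number of customers at resource $i$, and let $N=\sum_iN_i$. For a nonnegative process $V$, write $\overline V$ and $\underline V$ for the upper and lower limits of $T^{-1}\int_0^T\mathbb EV(t)\,dt$.

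**Definition 1.** *A schedule is $\varepsilon$-gentle if it is 1-periodic and piecewise constant with finitely many values, every value is stable, and $\|\alpha(t)-\bar\alpha\|_1\le\varepsilon\|\bar\alpha\|_1$ for all $t$.*

Acyclicity and stability of every price are Assumptions 2 and 4 of Jia et al. (2022). We do not impose their Assumption 3, which makes routing Markovian. It holds in Corollary 1 but not in the example of Theorem 1.

For a process $X$, write $X(s,t)=X(t)-X(s)$ and $\tilde X=X-\mathbb EX$. The queue with input $X$ and spare capacity $\beta>0$ is
$$\Gamma_\beta X(t)=\sup_{s\le t}\,[X(s,t)-\beta(t-s)].$$
It satisfies $\Gamma_{\beta+\beta'}(X+X')\le\Gamma_\beta X+\Gamma_{\beta'}X'$. Constants $C$ are absolute, $C_p$ depends only on $p$, and $K$ depends only on the line length $L$. They may change from line to line.

## 3 Static Price Benchmark and a Bound on the Gain

Under a constant stable $\alpha$, resource $i$ has the stationary law of an M/M/$c_i$ queue with arrival rate $\lambda_i(\alpha)$, whether or not the network is acyclic (Kelly 1979, Chapter 3). Let $N_i^{\rm s}(\alpha)$ be its mean, and let $N^{\rm s}=\sum_iN_i^{\rm s}$. When $c_i=1$, we have $N_i^{\rm s}=\lambda_i/(\mu_i-\lambda_i)$.

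Our benchmark is $N^{\rm s}(\bar\alpha)$. The function $N^{\rm s}$ is convex (Grassmann 1983). Thus a schedule that beats this benchmark also beats the average steady-state population of its own prices.

**Proposition 1.** *In an acyclic network, every schedule satisfies $\underline N_i\ge\frac12N_i^{\rm s}(\bar\alpha)$ at every resource.*

*Proof Sketch.* Arrivals to a resource are independent of its own service randomness. By convexity, the best possible input is a constant fluid stream. We bound the resulting population with three test functions. Appendix B gives the proof. $\square$

## 4 Periodic Pricing Schedules

### 4.1 A Brownian Design Model

Fix an acyclic network of single-server resources. Each product is either *main* or *auxiliary*, and resource $i$ is visited by $d_i\ge1$ main products. In the $n$th system, main products have mean rate $\bar\alpha_j=n$, auxiliary products have mean rate $\bar\alpha_j=n^{3/4}$, and
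$$\mu_i=\lambda_i(\bar\alpha)+\beta_i\sqrt n,\qquad \beta_i>0.$$

Product $j$ has *profile* $g_j$, a continuous 1-periodic function, if its input counting process is $\Pi_j-\Delta_j$, where:

- $\Pi_j$ is Poisson with mean increments $\bar\alpha_j(t-s)+\sqrt n\,g_j^n(s,t)$. These processes and the service clocks are independent.
- The functions $g_j^n$ are uniformly bounded and converge to $g_j$ uniformly on $[1,\infty)$.
- Every moment of $\sup_{[t,t+1]}|\Delta_j|$ is bounded uniformly in $n$ and $t$.

Additive constants in a profile are irrelevant. The error $\Delta_j$ is needed only in §4.4.

Let $B_j,W_i$ be independent two-sided standard Brownian motions. In the *Brownian model*, a main product starts with the stream $y_j=g_j+B_j$, and an auxiliary product with $y_j=g_j$. Process the resources in order. At resource $i$, set
$$q_i=\Gamma_{\beta_i}\Big(\sum_{j\text{ visits }i}y_j-\sqrt{d_i}\,W_i\Big).\tag{1}$$
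Each main stream leaves as $y_j-q_i/d_i$. Auxiliary streams leave unchanged.

**Proposition 2.** *Each $\mathbb Eq_i(t)$ is finite, continuous and 1-periodic, and*
$$\limsup_{n\to\infty}\ \overline N_i/\sqrt n\le\int_0^1\mathbb Eq_i(t)\,dt.$$
*The same holds, with $W_i=0$, for the backlog of a final resource that drains deterministically at rate $\mu_i$.*

### 4.2 The Shaping Line

A *line* consists of $L$ resources in series, used by one main product, with $\beta_i=\sqrt L$. Let $w_k=k-9/16$ for $k\in\mathbb Z$. Give the product the profile
$$f(t)=\tfrac12\sqrt L\,\min_k|t-w_k|.$$
We realize it by alternating between the two rates $n\pm\frac12\sqrt{nL}$. Both are below the service rate $n+\sqrt{nL}$. Let $Y$ be the stream leaving the line in the Brownian model.

The noise in $Y$ will be released near integer times. Let $\langle t\rangle$ be the distance from $t$ to $\mathbb Z$. Let $\kappa(t)$ be proportional to $\sqrt L(1+\sqrt L\langle t\rangle)^{-2}$, with $\int_0^1\kappa=1$. The normalizing factor lies in $[1/2,3/2]$. Set
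$$b=L^{1/50},\qquad \beta=L^{1/25},\qquad \psi(t)=b\int_0^t(\kappa(s)-1)\,ds.$$
Subtracting $\psi$ from an input reserves capacity near integer times without changing mean demand.

### 4.3 The Shared Network

Fix $d\ge1$ and let $R=\lceil d^{2/3}\rceil$. There is one main product for each $v\in\{1,\dots,d\}^R$. It passes through its own line and then through $R$ layers of a butterfly network. In layer $r$, it uses the resource indexed by $v$ with coordinate $r$ deleted. Each such resource has $d_i=d$, and we set $\beta_i=\beta\sqrt d$. Write $\hat q_r=q_i/\sqrt d$ for a resource in layer $r$.

For each $v$ and $0\le r<R$, an auxiliary product $(v,r)$ follows the route of $v$ through layers $r+1,\dots,R$. Its profile is
$$g_0=-\mathbb EY-d^{-1/2}\psi,\qquad g_r=d^{-1/2}\,\mathbb E\hat q_r\quad(r\ge1).\tag{2}$$
This is a valid recursive definition, since $\hat q_r$ depends only on $g_0,\dots,g_{r-1}$. These products cancel the predictable oscillations.

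### 4.4 Making Every Price Stable

Posting the rates in (2) directly could overload a resource for part of the period. We avoid this by delaying some auxiliary customers at a private resource.

**Proposition 3.** *Let $\gamma$ be Lipschitz and let $m>0$ be continuous, both 1-periodic. For large $n$, an auxiliary input with profile $\gamma-m$ can be realized by two Poisson products. One enters directly, and the other first visits a private multi-server resource. Moreover:*

1. *Both rates are positive, 1-periodic, constant on cells of length $1/(16n)$, and within $O(n^{7/10})$ of their means.*
2. *Their sum is the cell average of $n^{3/4}+\sqrt n\,\gamma'$.*
3. *The private resource is stable under every posted rate and has $\overline N_i=\sqrt n\,(\int_0^1m+o(1))$.*

Appendix C proves Propositions 2 and 3.

## 5 Performance Analysis

### 5.1 Removing Arrival Noise and Keeping It Out

**Proposition 4.** *Let $Y_1,\dots,Y_d$ be independent copies of $Y$, and let $X=d^{-1/2}\sum_j\tilde Y_j$. For all $L$, $d$ and $t$,*
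$$\mathbb E\,\Gamma_b(X-\psi)(t)\le CL^{-1/10}.$$

For comparison, standard Brownian input with spare capacity $b$ produces a mean queue of $\frac12L^{-1/50}$.

*Proof Sketch.* The output is an infimum of past input minus a last-passage time. Passage times fluctuate only by order $L^{-1/6}$, and the infimum is attained near some $w_k$. The line therefore samples the demand noise at $w_k$ and holds that value for almost a full period. $\square$

**Proposition 5.** *Let $\eta>0$ and let $L$ be sufficiently large. If $d=1$, or if $d$ is sufficiently large given $L$, then*
$$\mathbb E\hat q_r(t)\le(\tfrac12+\eta)/\beta\qquad\text{for all }t\text{ and }1\le r\le R.$$

*Proof Sketch.* A resource shares its fluctuations among $d$ independent streams. Each layer adds only $O(d^{-3/4})$ to the fourth moment of a stream's accumulated noise. After $R$ layers this noise is still negligible, so each resource sees essentially only its own service noise. $\square$

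Appendix D proves both propositions.

### 5.2 The Gain from Periodic Pricing

**Theorem 1.** *Every schedule on an acyclic network satisfies $\underline N\ge\frac12N^{\rm s}(\bar\alpha)$. For every $\varepsilon>0$, there are an acyclic network and an $\varepsilon$-gentle schedule with $\bar\alpha\neq0$ such that*
$$\overline N\le(\tfrac12+\varepsilon)\,N^{\rm s}(\bar\alpha).$$

*Proof.* The first claim follows from Proposition 1. For the second, take $\eta=\varepsilon/4$ and use the network of §4.3, with $L,d$ as in Proposition 5. Realize its auxiliary products by Proposition 3, with
$$\gamma_0=-f-d^{-1/2}\psi,\qquad m_0=K+\mathbb EY-f,$$
$$\gamma_r=0,\qquad m_r=d^{-1/2}\big[(\tfrac12+2\eta)/\beta-\mathbb E\hat q_r\big]\quad(r\ge1).$$
Here $K$ is large enough that $m_0>0$, and $m_r>0$ by Proposition 5. Up to constants, $\gamma_r-m_r=g_r$.

The posted load of a butterfly resource is a cell average of
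$$\lambda_i(\bar\alpha)+d\sqrt n\,(f'+\gamma_0')=\lambda_i(\bar\alpha)-\sqrt{nd}\,\psi'\le\lambda_i(\bar\alpha)+b\sqrt{nd}<\mu_i.$$
The lines and private resources are also stable under every posted rate. All rates are within $O(n^{7/10})$ of their means, so the schedule is $\varepsilon$-gentle for large $n$.

Now count customers per main product, in units of $\sqrt n$, as $n\to\infty$. The line and the private resource for $r=0$ contribute at most $K$. Layer $r$, together with its private resource when $r<R$, contributes at most $d^{-1/2}(\frac12+2\eta)/\beta$.

Under static demand, each butterfly resource holds at least $\sqrt{nd}/\beta$ customers on average. Each layer therefore contributes at least $d^{-1/2}/\beta$. Hence
$$\limsup_{n\to\infty}\frac{\overline N}{N^{\rm s}(\bar\alpha)}\le\frac12+2\eta+\frac{K\beta\sqrt d}{R}.$$
Since $R\ge d^{2/3}$, it suffices to take $d$ large and then $n$ large. $\square$

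**Corollary 1.** *For every $\varepsilon>0$, there are an acyclic Jackson network with fixed routing and an $\varepsilon$-gentle schedule such that the final resource satisfies $\overline N_i\le(\frac12+\varepsilon)N_i^{\rm s}(\bar\alpha)$, with $N_i^{\rm s}(\bar\alpha)>0$.*

*Proof.* Take $d=R=1$ above and apply Propositions 2 and 5. Every resource has a unique successor or is final, so routing is Markovian. $\square$

**Theorem 2.** *For every $L\ge1$ and $\varepsilon>0$, there is a network with four products and $L+2$ resources, one of which is revisited, and an $\varepsilon$-gentle schedule with $\bar\alpha\ne0$ such that*
$$\overline N\le CL^{-2/25}\,N^{\rm s}(\bar\alpha).$$

*Proof Sketch.* Many short visits make a customer's total service time almost deterministic, and the line removes the arrival noise. A background product multiplies the population of the revisited resource, making the cost of the line negligible. Appendix D gives the proof. $\square$

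### 5.3 Regret of the Static Benchmark

Suppose that customers pay the price posted when they arrive. Suppose also that the firm pays one unit per unit of time for each customer present.

**Corollary 2.** *For every $\varepsilon\in(0,\frac12)$, there is an acyclic network with linear, time-invariant demand in which a periodic schedule exceeds the long-run profit rate of the best static price by at least $\frac12-\varepsilon$ times that price's positive holding cost rate. With revisits, the fraction can be $1-\varepsilon$.*

*Proof.* Take a network and schedule from Theorem 1 or 2, with accuracy $\varepsilon/2$. For $\delta>0$, let the inverse demand curves be
$$x_j(\alpha_j)=\partial_jN^{\rm s}(\bar\alpha)+2\delta\bar\alpha_j-\delta\alpha_j.$$
Static profit is concave on the stable region and has zero gradient at $\bar\alpha$. Unstable rates have infinite long-run cost. Thus $\bar\alpha$ is the best static choice.

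The schedule loses revenue at rate $\delta\int_0^1\|\alpha(t)-\bar\alpha\|_2^2\,dt$ and saves holding cost at rate at least $N^{\rm s}(\bar\alpha)-\overline N$. For small $\delta$, all posted prices are positive and the claim follows. $\square$

On these instances, any algorithm whose average profit converges to the static optimum has linear regret against a periodic schedule.

## 6 Conclusion and Broader Impacts

Changing prices can reduce congestion in a product-form network without any observation of its state. The largest gain is a factor of two for acyclic routes and is unbounded with revisits. With holding costs, a static benchmark is therefore a real restriction, even among policies that ignore the queues.

Our examples are large and close to capacity, and their schedules use knowledge of the model. We make no claim about the gain in typical systems. It remains open how much small networks can gain, and how efficiently a good periodic schedule can be learned.

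## Appendix

## A Notation and Basic Estimates

For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For a process $X$, define
$$\operatorname{osc}_IX=\sup_{s,t\in I}|X(s,t)|,\qquad [X]=\sup_{s<t}\frac{\|X(s,t)\|_4}{\sqrt{t-s}}.$$
We use three standard facts.

- **Chaining (Kolmogorov).** If $X$ is continuous, $p>2$, and $\|X(s,t)\|_p\le a\sqrt{t-s}$ on $I$, then $\|\operatorname{osc}_IX\|_p\le C_pa\sqrt{|I|}$.
- **Sums (Marcinkiewicz–Zygmund).** For centered i.i.d. $\xi_j$ and $p\ge2$, we have $\|d^{-1/2}\sum_{j\le d}\xi_j\|_p\le C_p\|\xi_1\|_p$.
- **Maxima.** We have $\|\max_{j\le k}|\xi_j|\|_p\le k^{1/p}\max_j\|\xi_j\|_p$.

**Lemma 1.** *Let $p\ge1$, $p'\ge2p+4$ and $a>0$. If $\|\xi_\ell\|_{p'}\le A\sqrt\ell$ for all integers $\ell\ge1$, then*
$$\mathbb E\sup_\ell\big((\xi_\ell-a\ell)^+\big)^p\le2A^{p'}a^{p-p'}.$$

*Proof.* The $\ell$th term is at most $|\xi_\ell|^{p'}(a\ell)^{p-p'}$. Take expectations and sum, using $p-p'/2\le-2$. **Q.E.D.**

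**Lemma 2.** *If $X$ is continuous and $[X]<\infty$, then $\mathbb E\Gamma_\beta X(t)\le C[X]^2/\beta$ and $[\Gamma_\beta X]\le C[X]$.*

*Proof.* Let $q=\Gamma_\beta X$. If $q(t)>y$, then for some $k\ge0$ the oscillation of $X$ on $[t-2^ky/\beta,t]$ exceeds $2^{k-1}y$. Chaining and Markov's inequality give
$$\mathbb P(q(t)>y)\le C[X]^4/(\beta y)^2.$$
Integration proves the first claim. It also gives $\mathbb E\min(q(s),\beta u)^4\le C[X]^4u^2$ for $u>0$. The second claim now follows from
$$|q(t)-q(s)|\le\operatorname{osc}_{[s,t]}X+\min\big(q(s),\beta(t-s)\big).$$
**Q.E.D.**

## B Technical Results in Section 3

*Proof of Proposition 1.*

**Flow rates.** Drive resource $i$ by a Poisson clock $S_i$ of rate $c_i\mu_i$. At each tick, a customer leaves with probability $\min(N_i/c_i,1)$. By acyclicity, the arrival process $A_i$ is independent of this clock and its coin flips. Also,
$$N_i(t)\le c_i+\sup_{0\le s\le t}[A_i(s,t)-S_i(s,t)].$$
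Induction along the resource order gives $A_i(t)/t\to\lambda_i(\bar\alpha)$ and $N_i(t)/t\to0$ almost surely. Domination by the external arrivals gives $\mathbb EA_i(t)/t\to\lambda_i(\bar\alpha)$.

**Reduction to fluid input.** Drop the index $i$, scale time so that $c\mu=1$, and write $\rho=\lambda(\bar\alpha)$. We may assume $0<\rho<1$. The map $F(y)=y-\min(y/c,1)$ is convex and nondecreasing on $[0,\infty)$.

Extend the clock to negative times, when the system is empty. Looking back from $t$, the ticks cut time into intervals with independent unit exponential lengths $E_1,E_2,\dots$. Let $a_l$ count the arrivals in the $l$th interval. Applying Jensen's inequality at each tick gives
$$\mathbb E[N(t)\mid A,E_1,E_2,\dots]\ge\Psi_k(a_1,\dots,a_k):=a_1+F\big(a_2+F(\cdots+F(a_k))\big).$$
The function $\Psi_k$ is continuous and convex. For fixed interval lengths, the average of $\mathbb Ea_l$ over $t\in[0,T]$ tends to $\rho E_l$. Jensen's inequality and Fatou's lemma therefore give
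$$\underline N\ge\mathbb E\Psi_k(\rho E_1,\dots,\rho E_k).$$

As $k\to\infty$, the variable on the right increases to a limit $y$. Since $F(z)\le\max(z-1,c-1)$, we have $y\le c+\sup_k\sum_{l\le k}(\rho E_l-1)$, so $y$ has all moments. It satisfies $y\overset d=F(y)+\rho E$, with $E$ an independent unit exponential. Thus $\underline N\ge\mathbb Ey$.

**Three test functions.** Put $D=\min(y/c,1)$ and $z=\mathbb E[D(1-D)]$. Integration by parts for the exponential law gives, for Lipschitz $\phi$,
$$\rho\,\mathbb E\phi(y)=\mathbb E\int_{y-D}^y\phi(u)\,du.\tag{3}$$
Taking $\phi=1$ gives $\mathbb ED=\rho$. Taking $\phi(u)=u$ and using $y(1-D)=cD(1-D)$ gives
$$2(1-\rho)\,\mathbb Ey=\rho+(2c-1)z.\tag{4}$$
For $c\ge2$, take $\phi(u)=(1-u/(c-1))^+$. It is nonincreasing and $\phi(y-D)=1-D$, so the right side of (3) is at most $z$. Also $\phi(y)\ge(1-D)(1-cD/(c-1))$. Hence
$$z\ge\rho(1-\rho)-\frac{cz}{c-1},\qquad\text{so}\qquad(2c-1)z\ge(c-1)\rho(1-\rho).$$
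The last inequality is trivial for $c=1$. By (4),
$$2\,\mathbb Ey\ge\frac{\rho}{1-\rho}+(c-1)\rho.$$

In the stationary M/M/$c$ queue, the probability $P$ that all servers are busy is at most $\rho$. Its mean population is therefore
$$c\rho+\frac{P\rho}{1-\rho}\le(c-1)\rho+\frac{\rho}{1-\rho}\le2\,\mathbb Ey.$$
**Q.E.D.**

## C Technical Results in Section 4

*Proof of Proposition 2.*

**Uniform moments.** Let
$$x_i^n(t)=n^{-1/2}\big[A_i(t)-\lambda_i(\bar\alpha)t-S_i(t)+\mu_it\big],$$
held constant before time zero. Then $q_i^n:=N_i/\sqrt n=\Gamma_{\beta_i}x_i^n$. We claim that, for every $p\ge2$,
$$\|\operatorname{osc}_{[t-\ell,t]}x_i^n\|_p=O(\sqrt\ell),\qquad \Big\|\sup_{[t-1,t]}q_i^n\Big\|_p=O(1),\tag{5}$$
uniformly in $n$, $t$ and integers $\ell\ge1$.

The first estimate implies the second by Lemma 1, because
$$\sup_{[t-1,t]}q_i^n\le\sup_{\ell\ge1}\big[\operatorname{osc}_{[t-\ell,t]}x_i^n-\beta_i(\ell-2)^+\big].$$
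The scaled inputs and clocks, with their mean drifts removed, satisfy the first estimate by Doob's inequality and the assumptions on $g_j^n$ and $\Delta_j$. Finally, $A_i$ differs from the sum of the inputs destined for $i$ by at most the population of earlier resources. The bound for maxima and induction now prove (5).

The same induction proves (5) in the Brownian model. Its queues are continuous, and their laws are invariant under integer shifts. This gives the stated properties of $\mathbb Eq_i$.

**Convergence.** Shift the time origin to any integers $k_n\to\infty$. By the Poisson functional central limit theorem, the increments of the scaled inputs and clocks converge jointly to those of the Brownian model. We proceed along the resource order.

Suppose the scaled streams entering $i$ converge locally uniformly, in distribution, to their continuous limits. By (5), restricting the supremum in $\Gamma_{\beta_i}$ to $s\ge-\ell_0$ changes the queue on a given compact interval with probability $O(1/\ell_0)$. This holds uniformly in $n$ and in the limit model. Hence $q_i^n$ converges jointly with the earlier processes to (1).

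Let $\tau(t)$ be the time that the oldest customer at $i$ has spent there, or zero if there is none. Since $N_i=O_{\mathbb P}(\sqrt n)$ and arrivals occur at rate of order $n$, we have $\tau\to0$ locally uniformly in probability. Under FCFS, the customers present are those who arrived in $[t-\tau,t]$. Continuity of the limiting streams shows that the number belonging to product $j$ is
$$\bar\alpha_j\tau(t)+o_{\mathbb P}(\sqrt n),$$
locally uniformly. Summing over products gives $\tau=O_{\mathbb P}(n^{-1/2})$. Each auxiliary product therefore holds $o_{\mathbb P}(\sqrt n)$ customers, and each main product holds $N_i/d_i+o_{\mathbb P}(\sqrt n)$. Subtracting these from the arrivals gives the claimed outgoing streams.

By (5) and uniform integrability,
$$n^{-1/2}\int_{k_n}^{k_n+1}\mathbb EN_i(t)\,dt\longrightarrow\int_0^1\mathbb Eq_i(t)\,dt.$$
Choose $k_n\ge n$ so that the integral on the left is at least $\overline N_i-1$. This proves the bound. The argument also applies to a final resource with $S_i(t)=\mu_it$. **Q.E.D.**

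*Proof of Proposition 3.*

Let $m^n$ be the linear interpolation of $m$ on a mesh of size $1/\lceil n^{1/8}\rceil$. Then $m^n\to m$ uniformly and $(m^n)'=O(n^{1/8})$. Give the private resource $c=\lceil n^{3/5}\rceil$ servers of rate $\nu=n^{1/5}$. Give the delayed and direct products the rates
$$a=\sqrt n\,\big(\nu m^n+(m^n)'\big)\qquad\text{and}\qquad n^{3/4}+\sqrt n\,\gamma'-a.$$
For large $n$, both are positive and $a_{\max}:=\sup a=O(n^{7/10})<c\nu$. Replace them by their cell averages. This changes their cumulative integrals by $O(1)$ and proves items 1 and 2, as well as stability.

First suppose the resource has infinitely many servers. Its population $Q^\infty$ satisfies a linear equation in mean, which gives
$$\mathbb EQ^\infty(t)=\sqrt n\,\big(m^n(t)-e^{-\nu t}m^n(0)\big)+O(1).$$
Its output is Poisson by the displacement theorem. The merged stream is thus Poisson with cumulative mean
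$$n^{3/4}t+\sqrt n\,\gamma(0,t)-\mathbb EQ^\infty(t)+O(1),$$
which has profile $\gamma-m$.

Couple the actual population $Q^c$ monotonically with $Q^\infty$, using the same arrivals. The cumulative outputs differ by $\Delta=Q^c-Q^\infty\ge0$. Let $c_0=\lceil2a_{\max}/\nu\rceil=O(\sqrt n)$. The process $Q^c$ is dominated by $c_0$ plus a stationary M/M/1 queue with arrival rate $a_{\max}$ and load $1/2$.

Consequently, both $\mathbb E(Q^c(t)-c)^+$ and the probability that $Q^c$ exceeds $c$ in a unit interval are smaller than every power of $1/n$, uniformly in time. The same is true of $\mathbb E\Delta$, because
$$\frac{d}{dt}\mathbb E\Delta=\nu\,\mathbb E(Q^c-c)^+-\nu\,\mathbb E\Delta.$$
The process $\Delta$ can leave zero only when $Q^c>c$. It therefore vanishes throughout any given unit interval, except with probability smaller than every power of $1/n$. Its supremum there has moments bounded by polynomials in $n$, so Cauchy–Schwarz gives the required bounds on $\Delta$. The formula for $\mathbb EQ^\infty$ then proves item 3. **Q.E.D.**

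## D Technical Results in Section 5

*Proof of Proposition 4.*

**Step 1: A variational formula.** Let $Y^0=f+B$, and let $Y^i$ be the stream after $i$ resources. By (1),
$$Y^i(t)=\inf_{s\le t}\big[Y^{i-1}(s)+W_i(s,t)+\sqrt L(t-s)\big].\tag{6}$$
Define
$$G_{s,t}=\sup_{s=t_0\le\dots\le t_L=t}\ \sum_{i=1}^L-W_i(t_{i-1},t_i),\qquad e_{s,t}=G_{s,t}-2\sqrt{L(t-s)}.$$
Let $h(u)=u-2\sqrt u$, and let $w(s)$ be a point $w_k$ nearest to $s$. Iterating (6) gives
$$Y(t)=\inf_{s\le t}\Big[B(s)+\sqrt L\big(\tfrac12|s-w(s)|+h(t-s)\big)-e_{s,t}\Big].\tag{7}$$

We use two published results. First, $G_{0,1}$ has the law of the largest point under the GUE density proportional to $\prod_{i<j}|z_i-z_j|^2e^{-\sum z_i^2/2}$ on $\mathbb R^L$ (Baryshnikov 2001, Gravner et al. 2001). Second, this point differs from $2\sqrt L$ by at most $C_pL^{-1/6}$ in $p$-norm (Ledoux and Rider 2010, Theorem 1 and the moment bound following Corollary 3).

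For $s'\le s\le s''\le t$,
$$G_{s'',t}-|W_1(s,s'')|\le G_{s,t}\le G_{s',t}+|W_1(s',s)|.$$
Apply this on a grid of spacing $L^{-2}$ in $[t-1,t]$. The bound for maxima gives $\|\sup_{t-1\le s\le t}|e_{s,t}|\|_p\le C_pL^{2/p-1/6}$. Taking $p\ge48$, and then using monotonicity of norms and Brownian scaling, we obtain for all $p$
$$\Big\|\sup_{t-\ell\le s\le t}|e_{s,t}|\Big\|_p\le C_pL^{-1/8}\sqrt\ell.\tag{8}$$

**Step 2: A Lipschitz approximation.** Let $\hat h$ equal $h$ on $[25/49,25/9]$, and extend it to $\mathbb R$ by its tangent lines. It is convex and $\frac25$-Lipschitz. Moreover, $h(u)-\hat h(u)\ge\frac1{10}(u-4)^+$ for $u\ge0$. Define
$$Y^*(t)=\min_{k\in\mathbb Z}\big[B(w_k)+\sqrt L\,\hat h(t-w_k)\big].$$
This process is $\frac25\sqrt L$-Lipschitz.

By periodicity, consider $t\in[0,1)$. Then $t-w_0\in U:=[9/16,25/16]$. The function $\hat h$ takes the same value at the two endpoints of $U$, with slopes $-1/3$ and $1/5$. For $k\ne0$, it follows that
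$$\hat h(t-w_k)-\hat h(t-w_0)\ge D_k/5,\qquad D_k:=\operatorname{dist}(t-w_k,U)\ge\langle t\rangle+|k|-1.$$
If $0<\theta\le1/2$ and $D_k\ge\theta$, then $D_k\ge\theta|k|$. Such a $k$ minimizes with probability at most $\exp(-L\theta^2|k|/50)$, by the Gaussian tail bound. Thus, for every $p$,
$$\mathbb P(\text{some minimizer has }D_k\ge\theta)\le C_p(1+\sqrt L\,\theta)^{-p}.\tag{9}$$

When zero is the only minimizer, the derivative of $Y^*$ is deterministic. Taking $\theta=\langle t\rangle$ in (9) therefore gives, for almost every $t$,
$$\|(\tilde Y^*)'(t)\|_p\le C_p\kappa(t).\tag{10}$$
We also have
$$0\le B(w_0)+\sqrt L\,\hat h(t-w_0)-Y^*(t)\le\xi,$$
where $\xi=\sup_k\big[|B(w_k)-B(w_0)|-\frac15(|k|-1)^+\big]$ has all moments bounded by Lemma 1. Hence
$$\|\tilde Y^*(t)-B(t)\|_p\le C_p.\tag{11}$$

**Step 3: Accuracy of the approximation.** The properties of $\hat h$ imply
$$\tfrac12|s-w(s)|+h(t-s)\ge\hat h(t-w(s))+\tfrac1{10}|s-w(s)|+\tfrac1{10}(t-s-4)^+.$$
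By (7), $Y^*(t)-Y(t)$ is therefore at most
$$\sup_{s\le t}\Big[|e_{s,t}|+|B(s)-B(w(s))|-\tfrac{\sqrt L}{10}|s-w(s)|-\tfrac1{10}(t-s-4)^+\Big].$$
For each fixed $w$, the variable $\sup_s[|B(s)-B(w)|-\sqrt L|s-w|/10]$ has $p$-norm at most $C_pL^{-1/2}$. Together with (8), this bounds the supremum of the first three terms over $[t-\ell,t]$ by $C_pL^{-1/8}\sqrt\ell$ in $p$-norm. Use this directly for $\ell\le10$, and use Lemma 1 with $a=1/20$ for larger $\ell$. We obtain $\|(Y^*(t)-Y(t))^+\|_p\le C_pL^{-1/8}$.

Conversely, if a minimizer for $Y^*$ has $D_k<1/20$, then $h(t-w_k)=\hat h(t-w_k)$. Choosing $s=w_k$ in (7) gives
$$Y(t)-Y^*(t)\le\sup_{t-3\le s\le t}|e_{s,t}|.$$
Otherwise, choosing $s=w_0$ gives the same bound plus $\xi$. By (8), (9) and Cauchy–Schwarz,
$$\|Y(t)-Y^*(t)\|_p\le C_pL^{-1/8}.\tag{12}$$

**Step 4: Summing independent lines.** For $s\le t$, formula (6) gives
$$\inf_{u\in[s,t]}Y^{i-1}(s,u)-\operatorname{osc}_{[s,t]}W_i\le Y^i(s,t)\le W_i(s,t)+\sqrt L(t-s).$$
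Iterating the lower bound shows that $\|Y(s,t)\|_p\le C_pL\sqrt{t-s}$ when $t-s\le1$.

Write $X=X^*+\mathcal E$, where $X^*=d^{-1/2}\sum_j\tilde Y_j^*$. The bound for sums, (10) and (12) give
$$\|(X^*)'(t)\|_p\le C_p\kappa(t),\qquad\|\mathcal E(t)\|_p\le C_pL^{-1/8}.$$
Also $\|\mathcal E(s,t)\|_p\le C_pL\sqrt{t-s}$ when $t-s\le1$. Use a grid of spacing $L^{-4}$, with chaining inside each cell. For $p\ge160$, and hence for all $p$, this gives
$$\Big\|\sup_{[t-1,t]}|\mathcal E|\Big\|_p\le C_pL^{-1/10}.$$
Thus the oscillation of $X$ on a unit interval has $p$-norm at most $C_p$. By (11) and (12), $X(t)$ is within $C_p$ in $p$-norm of the Brownian motion $d^{-1/2}\sum_jB_j(t)$. It follows that $\|\operatorname{osc}_{[t-\ell,t]}X\|_p\le C_p\sqrt\ell$ for $\ell\ge1$.

Finally, separating $s\ge t-1$ from $s<t-1$ gives
$$\Gamma_b(X-\psi)(t)\le\int_{t-1}^t\big((X^*)'-b\kappa\big)^+ +2\sup_{[t-1,t]}|\mathcal E|+\sup_{\ell\ge2}\big(\operatorname{osc}_{[t-\ell,t]}X-b\ell/2\big)^+.$$
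The first term has mean at most $Cb^{-5}$, by the sixth moment bound on $(X^*)'$. So does the third, by Lemma 1 with $p=1$ and $p'=6$. Since $b^{-5}=L^{-1/10}$, the result follows. **Q.E.D.**

*Proof of Proposition 5.*

After layer $r$, the stream of main product $v$ is $Y_v-Z_{v,r}$. Here $Z_{v,0}=0$ and
$$Z_{v,r}=Z_{v,r-1}+d^{-1/2}\hat q_r,$$
where $\hat q_r$ refers to the resource used by $v$.

Before layer $r$, this stream depends only on lines and resources whose coordinates $r,\dots,R$ agree with those of $v$. The $d$ products entering a layer-$r$ resource have different $r$th coordinates. Their pairs $(Y_v,Z_{v,r-1})$ are therefore i.i.d. and independent of that resource's Brownian motion $W$. Label them $1,\dots,d$. By (1) and (2),
$$\hat q_r=\Gamma_\beta(X-\psi-\zeta-W),\qquad\zeta=d^{-1/2}\sum_{j=1}^d\tilde Z_{j,r-1},\tag{13}$$
with $X$ as in Proposition 4.

Put $z_r=[\tilde Z_{v,r}]$ and suppose $z_{r-1}\le1$. Applying Lemma 2 along the line gives $[Y]\le K$, so $[X]\le K$. Also $[\psi]\le K$ and $[\zeta]\le Cz_{r-1}$. Lemma 2 and (13) give $[\hat q_r]\le K$, uniformly in $d$ and $r$.

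Fix $s<t$ and set
$$\xi_j=\frac{\tilde Z_{j,r-1}(s,t)}{\sqrt{t-s}},\qquad\chi=\frac{\hat q_r(s,t)-\mathbb E\hat q_r(s,t)}{\sqrt{t-s}}.$$
Then $\|\xi_j\|_4\le1$ and $\|\chi\|_4\le K$. The variable $\chi$ is centered and symmetric in the incoming streams, so
$$\mathbb E[\xi_1^3\chi]=\mathbb E\Big[\chi\cdot\frac1d\sum_j(\xi_j^3-\mathbb E\xi_j^3)\Big]\le Kd^{-1/4}.$$
The last step uses Hölder's inequality and the bound $\mathbb E|\sum U_j|^{4/3}\le2\sum\mathbb E|U_j|^{4/3}$ for independent centered variables (von Bahr and Esseen 1965). Expanding $\mathbb E(\xi_1+d^{-1/2}\chi)^4$ and taking the supremum over $s<t$ yields
$$z_r^4\le z_{r-1}^4+Kd^{-3/4}.$$
For large $d$, the induction closes and gives $z_r^4\le2Kd^{-1/12}\le1$ for all $r\le R$. When $d=1$, we have $R=1$ and need only $z_0=0$.

Split the spare capacity in (13) as $b+b+(\beta-2b)$. Proposition 4, Lemma 2 and the identity $\mathbb E\Gamma_aW(t)=1/(2a)$ give
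$$\mathbb E\hat q_r(t)\le CL^{-1/10}+\frac{Cz_{r-1}^2}{b}+\frac1{2(\beta-2b)}.$$
Multiply by $\beta$. Since $\beta L^{-1/10}\to0$ and $b/\beta\to0$, the claim follows by choosing $L$ and then $d$. **Q.E.D.**

*Proof of Theorem 2.*

**Construction.** Use the line and the auxiliary input from the proof of Theorem 1, with $d=R=1$. Their merged output $A$ consists of three products and has mean rate $\lambda=n+n^{3/4}$. Put $\sigma=b\sqrt n$ and
$$H(t)=\sup_{0\le s\le t}[A(s,t)-(\lambda+\sigma)(t-s)].$$
Apply Proposition 2 with $\beta_i=b$ and $W_i=0$ at the final resource, and then Proposition 4. We may fix $n$ so large that
$$1+\overline H\le CL^{-1/10}\sqrt n.\tag{14}$$
We may also assume that the stochastic intensity of $A$ is at most $2n$, since it is bounded by $n+\sqrt{nL}+O(n^{4/5})$.

Send these customers, called *long*, to a single-server hub for $M$ consecutive visits. Add a fourth product, called *short*, that visits only the hub, once, and has constant rate $\alpha_0$. For $\theta>1$, set
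$$\mu=\theta M(\lambda+2\sigma),\qquad\alpha_0=\mu-M(\lambda+2\sigma).$$
The posted long rate never exceeds $\lambda+\sigma$, so every price is stable. For large $n$, the schedule is $\varepsilon$-gentle. The static hub population is
$$N^{\rm s}_{\rm hub}=\frac{\mu}{2M\sigma}-1\ge\frac{\theta\sqrt n}{2b}.\tag{15}$$

**Remaining work.** Let $V$ count the remaining visits of all customers at the hub. Let $A_0$ be the short arrival process and $S$ the service clock. Then
$$V(t)\le MH(t)+\sup_{0\le s\le t}\big[A_0(s,t)-S(s,t)+M(\lambda+\sigma)(t-s)\big].$$
In reversed time, the bracket is a Lévy process with drift $-M\sigma$ and variance rate at most $2\mu$. Its expected supremum is at most its variance rate divided by twice its absolute drift, by Kingman's (1962) bound applied on finer and finer grids. This is at most $\theta(\lambda+2\sigma)/\sigma$. Choose the integer $M$ at least this large. Then $\overline V\le M(\overline H+1)$.

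**Long customers.** For each customer at the hub, count the service completions up to and including her exit if there were no further arrivals. Let $\Phi$ be the sum of these counts over the $N_{\rm long}$ long customers.

A service completion decreases $\Phi$ by $N_{\rm long}$. A newcomer needing $r'$ visits adds $\min(r',r-1)$ to the count of a customer with $r$ visits left. Thus a short arrival increases $\Phi$ by at most $N_{\rm long}$. A long arrival increases it by at most $M+2V$, including her own count. Since $\Phi(0)=0$ and $\Phi\ge0$, taking expectations gives
$$(\mu-\alpha_0)\,\overline N_{\rm long}\le2n(M+2\overline V).$$
As $\mu-\alpha_0\ge Mn$, we obtain $\overline N_{\rm long}\le6+4\overline H$.

**Short customers.** Sum the same counts over the short customers. This nonnegative sum has drift
$$\alpha_0(N_{\rm hub}+1)-\mu(N_{\rm hub}-N_{\rm long})=\mu(N_{\rm long}+1)-(\mu-\alpha_0)(N_{\rm hub}+1).$$
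Therefore
$$\overline N_{\rm hub}\le\theta(\overline N_{\rm long}+1)\le\theta(7+4\overline H).$$
By (14) and (15),
$$\overline N_{\rm hub}/N^{\rm s}_{\rm hub}\le CbL^{-1/10}=CL^{-2/25}.$$
The long-run population upstream of the hub is finite and does not depend on $\theta$ or $M$. By (15), it becomes negligible relative to $N^{\rm s}_{\rm hub}$ when $\theta$ is large. **Q.E.D.**
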